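\documentclass[11pt]{amsart}

\usepackage{amssymb,mathtools,mathrsfs,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ep}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\1}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mE}{\mathcal{E}}

\begin{document}

\title[A cascade of transitions in the Potts spin glass]{A cascade of phase transitions \\ in the Potts spin glass with many colors}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The Potts spin glass can break the symmetry between its $\kappa$ colors. We describe how it does so when $\kappa$ is sufficiently large. The symmetry is lost at a single inverse temperature $\beta_c$, of order $\log \kappa$. For $\beta_c < \beta \le e^{c\kappa}$, a number of colors of order $\log(2+\beta/\log\kappa)$ appear in geometrically decreasing proportions, while all the others appear in exactly the same, much smaller proportion. As a consequence, the proportions jump at no fewer than $c \log \kappa$ different temperatures.
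\end{abstract}

\maketitle

Consider $N$ sites, each carrying a color in $[\kappa] := \{1,\ldots,\kappa\}$, where $\kappa \ge 2$. Given a matrix $g = (g_{ij})$ of independent standard Gaussians, the Potts spin glass assigns to a configuration $\sigma \in [\kappa]^N$ the energy
\begin{equation}
\label{e.def.H}
H(\sigma) := \frac{1}{\sqrt N} \sum_{i,j=1}^N g_{ij} \1_{\{\sigma_i = \sigma_j\}}.
\end{equation}
At inverse temperature $\beta$, we write $Z(\mA) := \sum_{\sigma \in \mA} e^{\beta H(\sigma)}$ and $Z := Z([\kappa]^N)$. A \emph{profile} is a probability vector $d = (d_1,\ldots,d_\kappa)$. We denote by $\mathscr D$ the set of profiles, and by $\Sigma_N(d)$ the set of configurations in which each color $k$ occupies exactly $Nd_k$ sites.

\begin{theorem}[\cite{pan}, see also \cite{bates}]
\label{t.limit}
There is a continuous function $f : [0,\infty) \times \mathscr D \to \R$ such that, whenever $d^N \to d$ and $\Sigma_N(d^N) \neq \emptyset$,
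\begin{equation*}
\lim_{N \to \infty} \frac 1 N \E \log Z(\Sigma_N(d^N)) = f(\beta,d).
\end{equation*}
Moreover,
\begin{equation}
\label{e.max}
F(\beta) := \lim_{N\to\infty} \frac 1 N \E \log Z = \max_{d \in \mathscr D} f(\beta,d).
\end{equation}
\end{theorem}

The function $f$ is given by a Parisi formula, which we will not need. (The constraint on the profile is often imposed only up to a small error. This makes no difference, since recoloring $\ep N$ sites changes $H$ by at most $2\sqrt{2\ep N} \|g\|$, where $\|\cdot\|$ is the operator norm. The same bound gives the continuity in $d$.)

We say that $d$ is \emph{optimal} at $\beta$ if it achieves the maximum in \eqref{e.max} and is ordered so that $d_1 \ge \cdots \ge d_\kappa$. Mourrat \cite{mourrat} showed that for $\kappa \ge 58$, the uniform profile fails to be optimal in a bounded window of values of $\beta$, because configurations with only two colors already do better. This comparison does not tell us what the system does instead. Does it settle on a few colors? Does it favor one color and treat all the others alike, as the ferromagnetic Potts model does? And once the symmetry is broken, does it break again?

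To state our answer, we set
\begin{equation*}
n(d) := \big| \{k \ : \ d_k > d_\kappa\} \big| \qquad \text{and} \qquad \rho := \Big(\frac{\log \kappa}{\beta}\Big)^2,
\end{equation*}
and we call the colors $1,\ldots,n(d)$ \emph{condensed}.

\begin{theorem}[Shape of the optimal profiles]
\label{t.shape}
There exist absolute constants $c, C > 0$ such that the following holds for every $\kappa \ge C$, $\beta > 0$, and $d$ optimal at $\beta$.

(1) If $\beta \le e^{c\kappa}$ and $n := n(d) \ge 1$, then
\begin{gather}
\label{e.number}
c \log \Big(2 + \frac{\beta}{\log \kappa}\Big) \le n \le C \log \Big(2 + \frac{\beta}{\log \kappa}\Big),
\\
\label{e.sizes}
d_1 \ge c, \qquad c\rho \le d_n \le C\rho, \qquad \frac{c \rho}{\kappa} \le d_{n+1} = \cdots = d_\kappa \le \frac{C\rho}{\kappa},
\end{gather}
and for every $1 \le k \le l \le n$,
\begin{equation}
\label{e.geom}
e^{-C(l-k)} \le \frac{d_l}{d_k} \le C e^{-c(l-k)}.
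\end{equation}

(2) For arbitrary $\beta$, the bounds \eqref{e.geom} hold whenever $k \le l$ and $d_l \ge \rho$. If $\beta \ge e^{C\kappa}$, they hold for all $1 \le k \le l \le \kappa$.
\end{theorem}

By \eqref{e.number}, more colors keep condensing as the temperature goes down. By~\eqref{e.sizes}, a color cannot condense gradually. This leads to the following result.

\begin{theorem}[Cascade of transitions]
\label{t.cascade}
There exist absolute constants $c, C > 0$ such that the following holds for every $\kappa \ge C$.

(1) There is $\beta_c \in [c\log \kappa, C \log \kappa]$ such that the uniform profile is the only optimal one for $\beta < \beta_c$, and is not optimal for any $\beta > \beta_c$. The derivative of $F$ jumps by at least $c$ at $\beta_c$.

(2) However we choose an optimal profile $d(\beta)$ for each $\beta$, there are at least $c \log \kappa$ values of $\beta$ at which the map $\beta \mapsto d(\beta)$ is discontinuous and two optimal profiles with different numbers of condensed colors coexist.
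\end{theorem}

The scale $\rho$ comes from a simple balance. A site that is free to choose among about $\kappa$ rare colors earns an entropy worth $\beta^{-1}\log \kappa = \sqrt \rho$ in units of energy, while a site in a color of proportion $x$ should earn an energy of order $\sqrt x$. The difficulty is that the sites of a small color are selected by the disorder, and a union bound only gives $\sqrt{x \log(1/x)}$. Proposition~\ref{p.main} below removes this logarithm. We give the proofs first, and discuss earlier work at the end.

\medskip

We fix $\kappa$, $\beta > 0$ and an optimal profile $d$. We choose $d^N \to d$ such that the numbers $Nd^N_k$ are integers tending to infinity, and write $\Sigma := \Sigma_N(d^N)$. The constants $c$ and $C$ are absolute and may change from line to line, while $N$ is always taken large in terms of all the other parameters. For $Y : \Sigma \to \R$, let $G_Y$ be the probability measure on $\Sigma$ proportional to $e^{\beta(H+Y)}$, and let $\la \cdot \ra_Y$ be the average over independent samples $\sigma,\sigma'$ from $G_Y$. We drop the subscript when $Y = 0$. For a set of colors $I$, let $B_I := \{i : \sigma_i \in I\}$ and $d(I) := \sum_{k \in I} d_k$. We abbreviate $\{k\}$ to $k$, and define $B'_I$ from $\sigma'$ in the same way. We set
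\begin{equation*}
W(U,V) := \frac 1 {\sqrt N} \sum_{i \in U, \, j \in V} g_{ij}, \qquad h_k(i) := W(\{i\},B_k) + W(B_k,\{i\}).
\end{equation*}
The probability vector $p_k = (p_{km})_{m \in [\kappa]}$ given by $p_{km} := |B_k \cap B'_m|/|B_k|$ records how $\sigma'$ colors the set $B_k$. Passing to a subsequence in $N$, we can define the following numbers in $[0,\beta]$, for $k \ne l$ and $x > 0$:
\begin{gather*}
y_k := \lim \beta \E \la 1 - |p_k|^2 \ra, \qquad y_{kl} := \lim \beta \E \la p_k \cdot p_l \ra,
\\
\theta_k(x) := \lim \beta \sum_{m : d_m > x} \E \la p_{km} \ra.
\end{gather*}
For matrices as well as vectors, the dot and $|\cdot|$ denote the entrywise scalar product and its norm.

Since the sites are exchangeable, we have $\E G(\sigma) = 1/|\Sigma|$. Let $\P_\sigma$ be the law of $g$ given that a sample from $G$ equals $\sigma$; its density with respect to~$\P$ is $|\Sigma| G(\sigma)$. Under $\E_\sigma$, the configuration $\sigma$ is fixed and the bracket acts on $\sigma'$ only. We write $H^D$ for the function \eqref{e.def.H} with $g$ replaced by a matrix $D$.

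\begin{lemma}
\label{l.prekopa}
For every $\sigma \in \Sigma$ and every deterministic $Y : \Sigma \to \R$,
\begin{equation}
\label{e.prekopa}
|\Sigma| \, \E G_Y(\sigma) \le \exp\big( \beta Y(\sigma) - \beta \E_\sigma \la Y \ra \big).
\end{equation}
For every deterministic matrix $D$, the variable $D \cdot g$ is sub-Gaussian under $\P_\sigma$, with variance proxy $|D|^2$ and mean $\beta H^D(\sigma) - \beta \E_\sigma \la H^D \ra$.
\end{lemma}

\begin{proof}
The function $(g,Y) \mapsto \log G_Y(\sigma)$ is concave. By Pr\'ekopa's theorem~\cite{prekopa}, marginals of log-concave functions are log-concave, so the map $Y \mapsto \log \E G_Y(\sigma)$ is concave. It lies below its tangent at $Y = 0$, which is~\eqref{e.prekopa}. A Gaussian change of variables gives
\begin{equation}
\label{e.shift}
\E_\sigma e^{D \cdot g} = e^{|D|^2/2} \, |\Sigma| \, \E G_{H^D}(\sigma).
\end{equation}
The second claim follows by applying \eqref{e.shift} and \eqref{e.prekopa} to all multiples of $D$.
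\end{proof}

In particular, $\sqrt N \, \E_\sigma g_{ij} = \beta (\1_{\{\sigma_i = \sigma_j\}} - \E_\sigma \la \1_{\{\sigma'_i = \sigma'_j\}} \ra)$ belongs to $[-\beta,\beta]$. For distinct sites $i \in B_k$ and $j \in B_l$, exchangeability shows that it converges to $y_k$ if $k = l$, and to $-y_{kl}$ otherwise. Hence $N^{-1} W(B_I,B_I)$ converges in $L^2(\P_\sigma)$ to
\begin{equation*}
\mE(I) := \sum_{k \in I} d_k^2 y_k - \sum_{k,l \in I,\, k \ne l} d_k d_l y_{kl}.
\end{equation*}
Similarly, if $\sigma_1 = k < m$ and $d_k > 0$, then $h_k(1) - h_m(1)$ has mean $2d_k y_k + 2 d_m y_{km} + o(1)$ and variance at most $4d_k + o(1)$. Setting
\begin{equation*}
t_{km} := 2 d_k y_k + 2 d_m y_{km} + 4 \sqrt{d_k},
\end{equation*}
we get from Chebyshev's inequality that
\begin{equation}
\label{e.cheb}
\P_\sigma \big[ h_k(1) - h_m(1) \le t_{km} \big] \ge \tfrac 3 4 - o(1).
\end{equation}

So far we have not used the optimality of $d$. It implies that the nonnegative variable $N^{-1}\log (Z/Z(\Sigma))$ tends to zero in mean. Thus, for any random set $\mA \subseteq \Sigma$ and any $\delta > 0$,
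\begin{equation}
\label{e.opt}
\P\big[Z(\mA) \le e^{-\delta N} Z\big] \to 1 \quad \implies \quad \E G(\mA) \to 0.
\end{equation}
We test this against three kinds of recolorings.

\begin{lemma}
\label{l.opt}
The following holds for an absolute constant $c_0 \in (0,1)$.

(1) For all colors $k < m$ and $t \in \R$,
\begin{equation}
\label{e.move}
\limsup \E G\big(\sigma_1 = k, \ h_k(1) - h_m(1) \le t\big) \le d_m e^{\beta t}.
\end{equation}
In particular, $\frac 3 4 d_k \le d_m e^{\beta t_{km}}$, and so $d_\kappa > 0$.

(2) If $\beta^2 d_k \le c_0$, then $d_k = d_\kappa$.

(3) For every set $I$ of at least two colors,
\begin{equation}
\label{e.two}
\frac 1 2 \mE(I) + c_0 \, d(I)^{3/2} \le \sum_{k \in I} \mE(k) + d(I) \sqrt \rho.
\end{equation}
\end{lemma}

\begin{proof}
(1) Fix $\alpha > d_m e^{\beta t}$, and let $\mA$ be the set of $\sigma \in \Sigma$ for which at least $\alpha N$ sites $i \in B_k$ satisfy $h_k(i) - h_m(i) \le t$. Giving the color $m$ to a set $V$ of $v := \lfloor \ep N \rfloor$ such sites changes the energy by
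\begin{equation*}
\sum_{i \in V} \big(h_m(i) - h_k(i)\big) + 2 W(V,V) \ge - v \big(t + C \sqrt{\ep \log (1/\ep)}\big).
\end{equation*}
By a union bound over $V$, the inequality holds for all $\sigma$ and $V$ with probability tending to one. Each $\sigma \in \mA$ produces at least $\binom{\lceil \alpha N \rceil}{v}$ configurations in this way, and each configuration is produced at most $\binom{Nd^N_m + v}{v}$ times. Therefore
\begin{equation*}
Z(\mA) \le \Big( \frac{d_m^N + \ep}{\alpha - \ep} \, e^{\beta t + C \beta \sqrt{\ep \log(1/\ep)}} \Big)^{v} Z.
\end{equation*}
For $\ep$ small, \eqref{e.opt} yields $\E G(\mA) \to 0$, and \eqref{e.move} follows by exchangeability. Combining it with \eqref{e.cheb} gives the remaining claims.

For the other two parts, fix a nonempty set of colors $I$, and write $U := B_I$ and $u := d(I)$. Let $J$ be the matrix indexed by $U$ with zero diagonal and off-diagonal entries $(g_{ij} + g_{ji})/(2\sqrt N)$. Let $\bar J := \E_\sigma J$ and $\hat J := J - \bar J$. The entries of $\bar J$ are bounded by $\beta/N$. For each unit vector $a$, Lemma~\ref{l.prekopa} shows that $a \cdot \hat J a$ has variance proxy $1/N$. Using a $\frac14$-net of the sphere with at most $9^{|U|}$ points, we find that with $\P_\sigma$-probability tending to one,
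\begin{equation}
\label{e.norm}
\|\hat J\| \le 6 \sqrt u, \qquad \text{while} \qquad \|\bar J\| \le |\bar J| \le \beta u + o(1).
\end{equation}

(2) Take $k < \kappa$ and $I = \{k,\kappa\}$, and let $\mA$ be the set of $\sigma \in \Sigma$ for which $\beta \|J\| \le 1/4$. If $c_0$ is small, then $\E G(\mA) \to 1$ by \eqref{e.norm}. Fix a set $U$ with $\beta\|J\| \le 1/4$, as well as the colors outside $U$, and encode an arbitrary coloring of $U$ with $k$ and $\kappa$ by $\tau \in \{\pm 1\}^U$. Up to an additive constant, $\beta H$ equals $\frac 1 2 \tau \cdot K \tau$, where $K := \beta J + \frac 1 4 \mathrm{Id}$ has its spectrum in $[0,\frac 1 2]$. With $z$ a standard Gaussian vector, we have
\begin{equation*}
\phi(s) := \sum_\tau \exp\Big( \frac 1 2 \tau \cdot K\tau + s \sum_{i \in U} \tau_i \Big) = \E_z \prod_{i \in U} 2 \cosh\big( (K^{1/2} z)_i + s \big).
\end{equation*}
Since $(\log \cosh)'' \le 1$ and $\sum_i ((K^{1/2} z)_i + s)^2 \le |z|^2 + 2Ns^2$, the last product multiplied by $e^{-|z|^2/2 - Ns^2}$ is log-concave in $(z,s)$. So $\phi(s) e^{-Ns^2}$ is log-concave and even, and $\phi(s) \le \phi(0) e^{Ns^2}$. We apply Chernoff's bound to $\sum_i \tau_i$, and sum over $U$ and the colors outside $U$, to get
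\begin{equation*}
Z(\mA) \le \exp\big(-N(d^N_k - d^N_\kappa)^2/4\big) Z.
\end{equation*}
By \eqref{e.opt}, this forces $d_k = d_\kappa$.

(3) Under $\P$, the variable $N|J|^2$ is chi-squared with $\binom{|U|}{2}$ degrees of freedom, so the probability that $|J|^2 \le \frac 2 5 Nu^2$ is exponentially small in $N^2$. The density of $\P_\sigma$ is at most $\kappa^N$. With $\P_\sigma$-probability tending to one, we thus have both \eqref{e.norm} and $|\hat J|^2 \ge Nu^2/3$. On this event, let $\tau$ be the vector of signs of a centered Gaussian vector with covariance $\mathrm{Id} + \hat J/(6\sqrt u)$. The mean of $\tau \cdot J \tau$ is
\begin{equation*}
\frac 2 \pi \sum_{i \ne j} (\hat J_{ij} + \bar J_{ij}) \arcsin\Big( \frac{\hat J_{ij}}{6 \sqrt u} \Big) \ge \frac{\frac 2 \pi |\hat J|^2 - |\bar J| \, |\hat J|}{6 \sqrt u} \ge \frac{N u^{3/2}}{36}.
\end{equation*}
We pick a $\tau$ that does at least this well, and use it to recolor $U$ with two of the colors in $I$. The energy inside $U$ becomes $\frac 1 2 W(U,U) + \frac 1 2 \tau \cdot J \tau + o(N)$. So for each $\ep > 0$, there is a set $\mA$ with $\E G(\mA) \to 1$ on which the recoloring increases $H$ by at least $N\Delta$, where
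\begin{equation*}
\Delta := \frac 1 2 \mE(I) + \frac{u^{3/2}}{72} - \sum_{k \in I} \mE(k) - \ep.
\end{equation*}
The recoloring is at most $\kappa^{|U|}$-to-one, so $Z(\mA) \le \kappa^{|U|} e^{-\beta N \Delta} Z$. By \eqref{e.opt}, we must have $\Delta \le u \sqrt \rho$.
\end{proof}

We will use the next two observations twice. First, for fixed $\sigma$, the functions $\sigma' \mapsto p_{l\sigma'_1}$ and $\sigma' \mapsto p_l \cdot p_{l'}$ are of the form $H^D$, respectively with
\begin{equation}
\label{e.D}
D = \frac{\sqrt N}{|B_l|} \1_{\{1\} \times B_l} \qquad \text{and} \qquad D = \frac{\sqrt N}{|B_l| \, |B_{l'}|} \1_{B_l \times B_{l'}}.
\end{equation}
We have $|D|^2 \to 1/d_l$ in the first case, and $|D|^2 \to 0$ in the second. Also, if $\sigma_1 = k$, then $\E_\sigma \la p_{l \sigma'_1} \ra = \E \la p_k \cdot p_l \ra$ by exchangeability.

Second, let $T$ be a set of colors and $\eta > 0$ be such that $p_{lm} \le 1-\eta$ for all $l \in T$ and $m \notin T$. Then for every $m \in T$,
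\begin{equation}
\label{e.pigeon}
1 \le \sum_{l \in T} p_{lm} + \sum_{l,l' \in T, \, l < l'} p_l \cdot p_{l'} + \frac 1 \eta \sum_{l \in T} (1 - |p_l|^2).
\end{equation}
To see this, draw one color from each $p_l$, $l \in T$, independently. Either one of the draws is $m$, or two of them coincide, or one of them falls outside~$T$. We then use a union bound, together with the identity $1 - |p_l|^2 = \sum_{m'} p_{lm'}(1-p_{lm'})$.

We come to the main estimate. We define
\begin{equation*}
r(x) := \sum_{k : d_k \le x} d_k, \qquad \Gamma(x) := \sum_{l : d_l \ge x} y_l + \sum_{l < l' : d_{l'} \ge x} y_{ll'}.
\end{equation*}

\begin{proposition}
\label{p.main}
Let $A \ge 2$ and $x_0 > 0$ be such that $r(x) \le Ax$ for every $x \ge x_0$. If $w \ge x_0$ and $I_1,\ldots,I_s$ are disjoint nonempty sets of colors with $d(I_a) \le w$ for every $a$, then
\begin{equation}
\label{e.main}
\Big| \sum_{a=1}^s \mE(I_a) \Big| \le C \sqrt{w \log A} \, \sum_{a=1}^s d(I_a).
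\end{equation}
Moreover, $\Gamma(x) \le CA^3/\sqrt x$ for every $x \ge x_0$.
\end{proposition}

\begin{proof}
Let $M := C_* A^7$, where $C_* \ge 1$ is an absolute constant chosen at the end. The constants in Steps 1 to 3 do not depend on $C_*$. We say that $x$ is \emph{good} if for every $b \ge 0$,
\begin{equation*}
Q(x,b) := \sum_{k : d_k \le x} d_k \, e^{b \theta_k(x)} \le M x \, e^{M b^2/x}.
\end{equation*}
We will show that $[x,2x]$ contains a good point for every $x \ge x_0$. This is clear for $x \ge 1$, since then $\theta_k(x) = 0$. By induction, we may fix $x \ge x_0$ and assume the claim at all scales at least $2x$. For each $w \ge x$, there is then a good point $\bar w \in [200Mw, 400Mw]$, and it satisfies
\begin{equation}
\label{e.induction}
Q(\bar w, b) \le 400 M^2 w \exp\Big( \frac{b^2}{200 w} \Big).
\end{equation}
We also note that each interval $[2^j x, 2^{j+1}x)$, $j \ge 0$, contains $d_l$ for at most $2A$ colors $l$.

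\emph{Step 1.} We prove \eqref{e.main} for $w \ge x$, with $\log M$ in place of $\log A$. Write $w_a := d(I_a)$ and $u := \sum_a w_a$. For a possibly random function $Y$, let
\begin{equation*}
\Phi(Y) := \beta^{-1} \E \log \sum_{\sigma \in \Sigma} e^{\beta(H+Y)(\sigma)}.
\end{equation*}
By convexity, $\E \la Y \ra \le \Phi(Y) - \Phi(0) \le \E \la Y \ra_Y$. With $(z_{ia})$ new independent standard Gaussians, and for either choice of sign, we take
\begin{equation*}
Y(\sigma) := \pm \sum_a W(B_{I_a}, B_{I_a}), \qquad Y'(\sigma) := \sum_a \sqrt{7 w_a} \sum_{i \in B_{I_a}} z_{ia}.
\end{equation*}
Let $\Delta$ denote the increment between two configurations $\sigma, \sigma' \in \Sigma$. The coefficients of $g_{ij}/\sqrt N$ in $\Delta H$ and in $\Delta Y$ belong to $\{-1,0,1\}$, so
\begin{align*}
\E (\Delta H + \Delta Y)^2 - \E (\Delta H)^2 & \le 3 \E (\Delta Y)^2
\\
& \le \frac 6 N \sum_a |B_{I_a}| \, |B_{I_a} \triangle B'_{I_a}| \le \E (\Delta Y')^2.
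\end{align*}
Enlarging the variances of the increments of a centered Gaussian process increases its expected log-partition function; this is the positive-temperature form of the Sudakov--Fernique inequality, see the proof in \cite{chatterjee}. Therefore $\Phi(Y) \le \Phi(Y')$. Next, we set $t := \sqrt{56 w \log M}$ and
\begin{equation*}
\xi_i := \big( \max_a \sqrt{7w_a} \, z_{ia} - t \big)_+, \qquad X(\sigma) := \sum_{i=1}^N \xi_i \1_{\{d_{\sigma_i} \le \bar w\}}.
\end{equation*}
Since $Y' \le t\sum_a |B_{I_a}| + X$, we obtain
\begin{equation}
\label{e.step1}
\pm \sum_a \mE(I_a) \le tu + \limsup N^{-1} \E \la X \ra_X.
\end{equation}
We apply \eqref{e.prekopa} to $X$, conditionally on $\xi$. The sites with $d_{\sigma_i} > \bar w$ make a nonpositive contribution to the exponent, so
\begin{equation*}
|\Sigma| \, \E [G_X(\sigma) \mid \xi] \le \exp\Big( \sum_{i : d_{\sigma_i} \le \bar w} \xi_i \big(\theta_{\sigma_i}(\bar w) + o(1)\big) \Big).
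\end{equation*}
By Jensen's inequality, $\E \la X \ra_X \le \sqrt w \log \E \la e^{X/\sqrt w} \ra_X$. As the $\xi_i$ are independent, the last term in \eqref{e.step1} is at most
\begin{equation*}
\sqrt w \sum_{k : d_k \le \bar w} d_k \log \E e^{(w^{-1/2} + \theta_k(\bar w)) \xi_1} \le \sqrt w \, \E \big[ \1_{\{\xi_1 > 0\}} e^{\xi_1/\sqrt w} Q(\bar w, \xi_1) \big].
\end{equation*}
On $\{\xi_1 > 0\}$, there is an index $a$ with $\sqrt{7w_a} z_{1a} > t$ and $\xi_1 \le \sqrt{7w} z_{1a}$. By \eqref{e.induction} and the Cauchy--Schwarz inequality, the right-hand side is at most
\begin{equation*}
C M^2 w^{3/2} \sum_a \E \big[ \1_{\{\sqrt{7w_a} z_{1a} > t\}} e^{\sqrt 7 z_{1a} + 7 z_{1a}^2/200} \big] \le C M^2 w^{3/2} \sum_a M^{-2w/w_a}.
\end{equation*}
Since $M^{-2w/w_a} \le M^{-2} w_a/w$, this is at most $Cu\sqrt w$, which completes the step.

\emph{Step 2.} We show that for every color $l$ with $d_l \ge x$ and every $b \ge 0$,
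\begin{equation}
\label{e.step2}
\sum_{k > l} d_k \, e^{b y_{kl}} \le M^C d_l \, e^{2b^2/d_l}.
\end{equation}
We have
\begin{equation}
\label{e.polar}
d_l^2 y_l = \mE(l), \qquad 2 d_k d_l y_{kl} = \mE(k) + \mE(l) - \mE(\{k,l\}).
\end{equation}
By Step 1, we get $d_l y_l^2 \le C \log M$, and also $d_l y_{kl}^2 \le C \log M$ if $k > l$ and $d_k > d_l/2$. Since $by_{kl} \le b^2/d_l + d_l y_{kl}^2$ and $r(d_l) \le Ad_l$, the contribution of these colors to \eqref{e.step2} has the required size.

Now let $d_k \le d_l/2$, and fix $\sigma$ with $\sigma_1 = k$. Using \eqref{e.D}, we choose $D$ so that $H^D(\sigma') = -b(p + 2|p_l|^2)$, where $p := p_{l\sigma'_1}$. Since $1 - |p_l|^2 \ge 2p(1-p)$,
\begin{equation*}
H^D(\sigma) - H^D(\sigma') = b \big( p - 2(1-|p_l|^2) \big) \le b \1_{\{p > 3/4\}} \le b \1_{\{d_{\sigma'_1} > d_l/2\}}.
\end{equation*}
Writing $Y_v(\sigma') := b \1_{\{d_{\sigma'_1} \le v\}}$, we deduce that $G_{H^D}(\sigma) \le G_{Y_{d_l/2}}(\sigma)$. By \eqref{e.shift}, Jensen's inequality, and the formula for $\E_\sigma [D \cdot g]$,
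\begin{equation*}
|\Sigma| \, \E G_{Y_{d_l/2}}(\sigma) \ge \exp\Big( b y_{kl} - 2by_l - \frac{b^2}{2d_l} + o(1) \Big).
\end{equation*}
We sum this over all $\sigma$ with $d_{\sigma_1} \le d_l/2$. The probability $G_{Y_v}(d_{\sigma_1} \le v)$ is an increasing function of $G(d_{\sigma_1} \le v)$, so it is nondecreasing in $v$. By \eqref{e.prekopa}, its expectation is at most $Q(v,b) + o(1)$. Taking $v = \bar w$ with $w = d_l$, we find
\begin{equation*}
\sum_{k : d_k \le d_l/2} d_k \, e^{by_{kl}} \le \exp\Big( 2by_l + \frac{b^2}{2d_l} \Big) Q(\bar w, b).
\end{equation*}
We obtain \eqref{e.step2} from \eqref{e.induction} and the bound $2by_l \le b^2/d_l + C \log M$.

Keeping a single term in \eqref{e.step2} and optimizing over $b$ gives, for all $k > l$, the bound $d_l y_{kl}^2 \le C \log (Md_l/d_k)$. Grouping the colors by dyadic intervals, we deduce that
\begin{equation}
\label{e.Gamma}
\Gamma(x) \le C A^2 \sum_{j \ge 0} (j+1) \Big( \frac{j + \log M}{2^j x} \Big)^{1/2} \le C A^2 \Big(\frac{\log M}{x}\Big)^{1/2}.
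\end{equation}

\emph{Step 3.} We find a good point in $[x,2x]$. Fewer than $2A$ colors have their proportion in $(x,2x]$, so there is $x' \in [x,2x]$ such that no $d_l$ lies in $(x', x' + x/(3A)]$. The set $T := \{l : d_l > x'\}$ then satisfies \eqref{e.pigeon} with $\eta = 1/(8A)$, because $p_{lm} \le d^N_m/d^N_l$. For $k \notin T$, we multiply \eqref{e.pigeon} by $p_{km}$, sum over $m \in T$ and take expectations, to get
\begin{equation}
\label{e.theta}
\theta_k(x') \le \sum_{l \in T} y_{kl} + 8A \, \Gamma(x).
\end{equation}
The weights $d_k/(2Ax)$, $k \notin T$, add up to at most $1$. For $l \in T$, let $q_l := C' A \sqrt{d_l/x} \, \log M$. Grouping the colors by dyadic intervals again, we can fix the absolute constant $C'$ so that
\begin{equation*}
\sum_{l \in T} \frac{1 + C\log M + \log (d_l/x)}{q_l} \le 1,
\end{equation*}
where $C$ is the constant in \eqref{e.step2}. We also have $\sum_{l \in T} q_l/d_l \le CA^2 x^{-1}\log M$. H\"older's inequality with the exponents $(q_l)$ and \eqref{e.step2} yield
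\begin{equation*}
\sum_{k \notin T} \frac{d_k}{2Ax} \prod_{l \in T} e^{b y_{kl}} \le \prod_{l \in T} \Big( \frac{M^C d_l}{x} \, e^{2 q_l^2 b^2/d_l} \Big)^{1/q_l} \le \exp\Big( 1 + \frac{CA^2 b^2 \log M}{x} \Big).
\end{equation*}
By \eqref{e.Gamma}, we have $8Ab\,\Gamma(x) \le 1 + CA^6 b^2 x^{-1}\log M$. Together with \eqref{e.theta}, this gives
\begin{equation*}
Q(x',b) \le 2e^2 A x \exp\Big( \frac{C A^6 b^2 \log M}{x} \Big).
\end{equation*}
If $C_*$ is large enough, then $x'$ is good, and the induction is complete. Steps 1 and 2 therefore apply to every $x \ge x_0$. Now that $C_*$ is fixed, we have $\log M \le C \log A$, and the proposition follows.
\end{proof}

We next verify the assumption of Proposition~\ref{p.main}. If too many sites had small colors, we could improve the free energy by repainting some of them with two colors.

\begin{lemma}
\label{l.crowd}
For every $x \ge \rho$, we have $r(x) \le Cx$.
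\end{lemma}

\begin{proof}
Let $x$ maximize $r(x)/x$ over $x \ge \rho$, and let $A$ be the maximum, which we may assume is at least $2$. The set $S := \{k : d_k \le x\}$ has mass $R := Ax$. By Proposition~\ref{p.main}, with $L := C \sqrt{\log A} \ge 1$,
\begin{equation*}
\sum_{k \in S} \mE(k) \le L R \sqrt x \qquad \text{and} \qquad \mE(S) \ge -L R^{3/2}.
\end{equation*}
If we replace $\sqrt \rho$ by $\sqrt x$, then \eqref{e.two} holds for every $I \subseteq S$, including when $|I| \le 1$, since $\mE(k) \ge 0$. We average it over a random set $I$ that contains each color of $S$ independently with probability $s := (c_0/L)^2$. The mean of $\mE(I)$ is $s^2 \mE(S) + (s-s^2) \sum_{k \in S} \mE(k) \ge s^2 \mE(S)$, and that of $d(I)^{3/2}$ is at least $(sR)^{3/2}$. Hence
\begin{equation*}
\frac{c_0}{2} (sR)^{3/2} = c_0 (sR)^{3/2} - \frac 1 2 s^2 L R^{3/2} \le 2 L s R \sqrt x.
\end{equation*}
This reads $\sqrt A \le 4L^2/c_0^2 \le C \log A$, and so $A \le C$.
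\end{proof}

For every $\delta \in (0,1]$, we can thus use Proposition~\ref{p.main} with
\begin{equation}
\label{e.params}
x_0 = \delta \rho \qquad \text{and} \qquad A = C/\delta.
\end{equation}
The last lemma goes in the other direction. It says that the first $k$ colors must leave a number of sites of order $Nd_k$ to the smaller colors.

\begin{lemma}
\label{l.gap}
For every $\delta \in (0,1]$, there is $c_\delta > 0$ depending only on $\delta$ such that if $k < \kappa$ and $d_k \ge \delta \rho$, then $d_{k+1} + \cdots + d_\kappa \ge c_\delta d_k$.
\end{lemma}

\begin{proof}
In this proof, constants may depend on $\delta$. We may assume that $d_{k+1} \le d_k/2$, so that \eqref{e.pigeon} holds with $T = [k]$ and $\eta = 1/4$. Let $b := 2t_{k,k+1}$. By \eqref{e.polar} and Proposition~\ref{p.main}, we have $b \le C \sqrt{d_k}$. Fix $\sigma$ with $\sigma_1 = k$, and use~\eqref{e.D} to build a matrix $D$ such that
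\begin{equation*}
H^D(\sigma') = -b \Big( \sum_{l \le k} p_{l \sigma'_1} + \sum_{l < l' \le k} p_l \cdot p_{l'} - 4 \sum_{l \le k} |p_l|^2 \Big).
\end{equation*}
Replacing $g$ by $g + D$ lowers $h_k(1)$ by $b + o(1)$, and does not change $h_{k+1}(1)$. On the other hand, $H^D(\sigma) = -b(1-4k)$, so \eqref{e.pigeon} says that $H^D(\sigma) \ge H^D(\sigma')$ whenever $\sigma'_1 \le k$. Let $G^*$ be the measure $G$ conditioned on the first site having a color in $[k]$. We have just seen that the value of $G^*(\sigma)$ at $g+D$ is at least the value of $G(\sigma)$ at $g$. A Gaussian change of variables thus gives
\begin{equation}
\label{e.cm}
|\Sigma| \, \E \big[ G^*(\sigma) \1_{\{h_k(1) \le h_{k+1}(1)\}} \big] \ge \E_\sigma \big[ \1_{\{h_k(1) - h_{k+1}(1) \le b/2\}} \, e^{-D \cdot g - |D|^2/2} \big].
\end{equation}
By \eqref{e.params}, each dyadic interval above $d_k$ contains boundedly many of the $d_l$, so $|D|^2 = b^2 \sum_{l \le k} d_l^{-1} + o(1) \le C$. Moreover, $\E_\sigma [D \cdot g]$ converges to
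\begin{equation*}
b \Big( \sum_{l < k} y_{kl} - y_k + \sum_{l < l' \le k} y_{ll'} + 4 \sum_{l \le k} y_l \Big) \le 4 b \, \Gamma(d_k) \le C.
\end{equation*}
By Lemma~\ref{l.prekopa}, we have $D \cdot g \le C$ with $\P_\sigma$-probability at least $9/10$. In view of \eqref{e.cheb}, the right-hand side of \eqref{e.cm} is at least $c$. We sum over all $\sigma$ with $\sigma_1 = k$, and use that $G^*(\mA) \le G(\mA) + G(\sigma_1 > k)$ for every $\mA$. This gives
\begin{equation*}
c \, d_k \le \limsup \E G\big( \sigma_1 = k, \ h_k(1) \le h_{k+1}(1) \big) + \sum_{m > k} d_m.
\end{equation*}
By \eqref{e.move}, the first term on the right is at most $d_{k+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.shape}]
Let $R_k := d_k + \cdots + d_\kappa$. By Lemma~\ref{l.crowd},
\begin{equation}
\label{e.Rk}
R_k \le C \max(d_k, \rho), \qquad \text{and in particular} \qquad \max(d_1,\rho) \ge c.
\end{equation}
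Fix $\delta \in (0,1]$. If $d_k \ge \delta \rho$, then $R_k \le Cd_k/\delta$, and so $R_{k+1} \le (1-\delta/C) R_k$. If moreover $k < \kappa$, then Lemma~\ref{l.gap} gives
\begin{equation}
\label{e.next}
c_\delta d_k \le R_{k+1} \le C \max(d_{k+1}, \rho).
\end{equation}
These bounds prove \eqref{e.geom} whenever $d_l \ge \delta \rho$, with constants depending only on $\delta$. Let $m$ be the number of colors with $d_k \ge \rho$. Taking $\delta = 1$ in \eqref{e.geom} and \eqref{e.next}, and using \eqref{e.Rk}, we see that
\begin{equation}
\label{e.m}
m \le C \log (2 + 1/\rho), \qquad \text{and} \qquad \rho \ge e^{-C(m+1)} \quad \text{if } m < \kappa.
\end{equation}
In particular, $m = \kappa$ if $\beta \ge e^{C\kappa}$, and part (2) is proved.

We now assume that $\kappa$ is large and $\beta \le e^{c\kappa}$, with $c$ small enough that $m \le \kappa/2$. Whatever the value of $n$, we then have
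\begin{equation}
\label{e.gas}
d_\kappa \le \frac{2 r(\rho)}{\kappa} \le \frac{C\rho}{\kappa}, \qquad \text{and so} \qquad \beta^2 d_\kappa \le \kappa^{-1/2}.
\end{equation}
Suppose that $n \ge 1$ and that $d_n = s\rho$ with $s \le 1$. By Lemma~\ref{l.opt}(2), we have $\beta^2 d_n > c_0$. Proposition~\ref{p.main}, used with $\delta = s$ in \eqref{e.params}, gives $d_n y_n \le C \sqrt{d_n \log (2/s)}$. Since $y_{n\kappa} \le \beta$, Lemma~\ref{l.opt}(1) yields
\begin{equation*}
\log\Big( \frac 3 4 c_0 \sqrt \kappa \Big) \le \log \frac{3 d_n}{4 d_\kappa} \le \beta t_{n\kappa} \le 2 + C \sqrt{s \log (2/s)} \, \log \kappa.
\end{equation*}
For $\kappa$ large, this bounds $s$ from below. In all cases, we thus have $d_n \ge \delta \rho$ for an absolute constant $\delta \in (0,1]$.

With this choice of $\delta$, we obtain \eqref{e.geom} for $l \le n$, and hence the upper bound in \eqref{e.number}. We have $n \ge \max(m,1)$ by \eqref{e.gas}, so the lower bound follows from \eqref{e.m}. Since $d_1 \ge \delta \rho$, we get $d_1 \ge c$ from \eqref{e.Rk}. Finally, Lemma~\ref{l.gap} and \eqref{e.gas} give $c_\delta d_n \le (\kappa - n) d_\kappa \le C \rho$, which completes the proof of \eqref{e.sizes}.
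\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.cascade}]
By the continuity of $f$, the set of pairs $(\beta,d)$ with $d$ optimal at $\beta$ is closed.

(1) Let $\bar d$ be the uniform profile. By \eqref{e.Rk}, it is not optimal at any $\beta \ge \beta_+ := C \log \kappa$. Let $\beta_c \le \beta_+$ be the infimum of the values of $\beta$ at which some other profile is optimal. For $\beta \le \beta_+$, such a profile satisfies $c \rho \le 1$ and $d_1 \ge c$, by \eqref{e.sizes}. Hence $\beta_c \ge c \log \kappa$, and at $\beta_c$, both $\bar d$ and some $d$ with $d_1 \ge c$ are optimal.

The number $f(0,d)$ is the entropy of $d$, which is at most $\log 2 + (1-d_1) \log \kappa$, while $f(\beta_c,d) = F(\beta_c) \ge \log \kappa$ by Jensen's inequality. Since $f(\cdot,d)$ is convex, we have for every $\beta > \beta_c$ that
\begin{equation*}
\frac{F(\beta) - F(\beta_c)}{\beta - \beta_c} \ge \frac{f(\beta_c,d) - f(0,d)}{\beta_c} \ge \frac{d_1 \log \kappa - \log 2}{\beta_+} \ge c.
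\end{equation*}
The bound $\E_\sigma g_{ij} \le \beta/\sqrt N$ holds for any profile, and shows that the slope of $f(\cdot,\bar d)$ on $[0,\beta_+]$ is at most $\beta_+/\kappa$. For $\kappa$ large, this is less than half of the lower bound in the last display. So $\bar d$ is not optimal on $(\beta_c,\beta_+]$ either. Since $F = f(\cdot,\bar d)$ on $[0,\beta_c]$, we also obtain the jump of the derivative.

(2) For $0 < \beta \le e^{c\kappa}$ and $d$ optimal at $\beta$, we know from \eqref{e.sizes} and \eqref{e.gas} that $\beta^2 d_k > 2$ for the condensed colors, and $\beta^2 d_k < 1/2$ for the others. Hence $n(d)$ is locally constant on the set of such pairs $(\beta,d)$.

Let $\beta_j := \exp(K^j) \log \kappa$, where $K$ is a large absolute constant. For $1 \le j \le c' \log \kappa$ with $c' > 0$ small, the interval $[\beta_j,\beta_{j+1}]$ is contained in $(\beta_c, e^{c\kappa}]$, and \eqref{e.number} gives $n(d(\beta_j)) < n(d(\beta_{j+1}))$. Since the interval is connected, it contains a point $\beta^*$ and a sequence converging to $\beta^*$ along which $n(d(\beta)) \ne n(d(\beta^*))$. Any limit point $d'$ of $d(\beta)$ along this sequence is optimal at $\beta^*$, and satisfies $n(d') \ne n(d(\beta^*))$ by local constancy. So $\beta^*$ has the required properties. Each point belongs to at most two of the intervals, and the result follows.
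\end{proof}

The constants in these proofs are poor, and Theorems~\ref{t.shape} and \ref{t.cascade} say nothing about small values of $\kappa$. I expect the colors to condense at roughly geometrically spaced temperatures, so that the true number of transitions is of order $\kappa$. The proof only gives $c \log \kappa$ of them, because \eqref{e.number} determines $n$ up to a constant factor. We have also shown a jump in the derivative of $F$ only at the first transition. At the later ones the profile jumps, but I cannot rule out that the coexisting phases have the same energy.

We close with a discussion of earlier work. In the mean-field Potts model without disorder, there is one transition, and the ordered phases have one large color and $\kappa-1$ equal ones \cite{ellis}. For the spin glass, ferromagnetic order was predicted in the physics literature, see \cite{elderfield, gross, desantis} and the account in \cite{mourrat}. As reported there, the transition considered in \cite{desantis} is to a phase in which a single color is distinguished. Theorem~\ref{t.shape} is compatible with this picture just above $\beta_c$. However, \eqref{e.geom} and \eqref{e.m} show that for large $\kappa$ and $\beta \ge C \log \kappa$, every optimal profile takes at least three distinct values. I have not found a prediction of the cascade or of the geometric decay in the literature. The transition at $\beta_c$ differs from the color-symmetric glass transition of \cite{gross}, which is predicted to have no latent heat.

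On the mathematical side, the possibility that the uniform profile is always optimal was raised in \cite{pan, bates} and refuted in \cite{mourrat}, whose bounds already give symmetry breaking at some $\beta$ of order $\log \kappa$. Chen \cite{chen} identified a threshold for color symmetry breaking in the strength of an added ferromagnetic interaction, at fixed $\beta$. Kim \cite{kim} proved that the symmetry is broken at zero temperature for $\kappa \ge 56$, and that it is preserved for $\beta$ below an explicit value equivalent to $\sqrt{2 \log \kappa}$. Dey and Kang \cite{dey} obtained the fluctuations of the free energy in the latter range. Kim also asked whether a single critical temperature separates the symmetric and broken phases, and whether the maximizer in \eqref{e.max} is unique up to permutations. For large $\kappa$, Theorem~\ref{t.cascade} answers the first question positively and the second negatively.

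Several ingredients of the proofs come from elsewhere. Lemma~\ref{l.opt}(3) applies the two-color comparison of \cite{mourrat} to a subset of the sites, with the Gaussian rounding of Goemans and Williamson \cite{gw}. The log-concavity of the disorder given a sampled configuration is used by Boursier and Mourrat \cite{boursier} to prove concentration estimates. The Gaussian decomposition in Lemma~\ref{l.opt}(2) follows Bauerschmidt and Bodineau \cite{bb}. The replacement of a quadratic term by a random field in Step~1 of Proposition~\ref{p.main} is in the spirit of Guerra's replica-symmetric bound \cite{guerra}.

\end{document}
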